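# Excess Entropy of Pooled Discrete-Time Renewal Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many measurements count the events of a population of renewal processes at once. We determine how much the past of such a pool says about its future, for the sum of $N$ independent copies of a stationary discrete-time renewal process as $N\to\infty$. If the interevent probabilities obey $p(n)\sim cn^{-1-\alpha}$ with $1<\alpha<2$, the pool's excess entropy is
$$\frac{(2-\alpha)^2}{8(\alpha-1)}\log N+o(\log N),$$
and it accumulates uniformly over logarithmic time scales up to $N^{1/(\alpha-1)}$. At $\alpha=2$ it is $o(\log N)$. If instead $p(n)>0$ for all large $n$ and $\sum_n p(n)n^2\log n<\infty$, which covers $\alpha>2$, it converges to a finite constant given explicitly by the power spectrum of one copy. A single fractal renewal process has finite excess entropy throughout $\alpha>1$. Pools therefore show an informational transition that their members lack, and it occurs exactly where long-range dependence begins.

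## I. Introduction

A renewal process is the simplest model of a source that fires and then forgets. Often, though, what is recorded is a population: the input to a neuron, the current through a membrane, the traffic on a link. A pool of independent renewal processes is usually neither renewal nor Poisson [3, 4].

Marzen and Crutchfield [1] found the causal states of a single discrete-time renewal process and, from them, its excess entropy $\mathbf E$, the mutual information between past and future. One aim was to use $\mathbf E$ as an order parameter for critical behavior. Their sequel [2] exposed a difficulty. For interevent tails with exponent $\alpha$, the power spectrum and Hurst exponent signal long memory when $\alpha<2$. Yet $\mathbf E$ stays finite across $\alpha=2$ and diverges only at $\alpha=1$. The two notions of memory appeared to be unrelated.

Here we show that pooling relates them quantitatively. Writing $\mathbf E_N$ for the excess entropy of a pool of size $N$, we find:

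- *saturation*: $\mathbf E_N$ converges to an explicit constant, if $p$ is eventually positive and has slightly more than a finite variance;
- *logarithmic growth*: if $p(n)\sim cn^{-1-\alpha}$ with $1<\alpha<2$, then $\mathbf E_N/\log N$ converges to an explicit positive function of $\alpha$ alone; and
- *a horizon*: in that same regime, observing for longer than $N^{1/(\alpha-1)}$ steps adds only $o(\log N)$.

The closest earlier results concern limits in distribution and Gaussian processes. Superpositions of heavy-tailed sources are known to look like fractional Gaussian noise below the time scale $N^{1/(\alpha-1)}$ and stable above it [5–7]. For Gaussian processes, excess entropy is given by the strong Szegő theorem and diverges under long memory [8, 9]. Its logarithmic growth with window length reflects the asymptotics of singular Toeplitz determinants [10]. Entropic central limit theorems treat a fixed number of coordinates [11, 12].

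These facts imply that $\mathbf E_N\to\infty$ for $1<\alpha<2$, but they give neither a rate nor an upper bound. An observer sees the integer counts exactly and forever, and so might learn far more than a Gaussian limit suggests. Nor do the methods of Ref. [1] apply directly. The pool does not report which copy fired, so its natural presentation is nonunifilar, with the difficulties identified by Blackwell [13].

Section II fixes notation. Sections III and IV state the results for short and long memory, and Sec. V applies them to the examples of Refs. [1, 2]. Section VI concludes. Proofs are in the appendices.

## II. Background

### A. Renewal Processes and Their Pools

Let $X=(X_t)_{t\in\mathbb Z}$ be a stationary binary renewal process, with $X_t=1$ at events. The interevent time $\tau\ge1$ has law $p$, mean $m<\infty$, and survival function $w(n)=\Pr(\tau\ge n)$. In the notation of Ref. [1], $p(n+1)=F(n)$ and $m=\mu+1$. Throughout, $p$ is *eventually positive*: there is an $n_0\geq 1$ with $p(n)>0$ for all $n\ge n_0$.

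A *gap* is a pair $(s,t)$ of successive event times. A given pair is a gap with probability $p(t-s)/m$. The *crossing gap* is the one with $s<0\le t$. It defines the *age* $A=-s$ and the *residual* $B=t$. Past and future are independent given $A$, and the process is symmetric under the reflection $t\mapsto-1-t$.

The probability $U(n)$ of an event $n$ steps after an event tends to $1/m$. With $\hat p(\theta)=\mathbb E e^{i\theta\tau}$, the spectral density of $X$ is
$$S(\theta)=\frac{1-|\hat p(\theta)|^2}{m\,|1-\hat p(\theta)|^2}.\tag{1}$$

The *pool* is $Y=X^1+\dots+X^N$, where the $X^i$ are independent copies of $X$.

### B. Information Measures for Pools

Write $Y_{a:b}=Y_a\cdots Y_{b-1}$, and let $Y_-=Y_{-\infty:0}$ and $Y_+=Y_{0:\infty}$. Logarithms are natural. We study
$$\mathbf E_N(L)=I[Y_{-L:0};Y_{0:L}],\qquad \mathbf E_N=\mathbf E_N(\infty).$$
Data processing gives $\mathbf E_N\le N\mathbf E_1$. This would be an equality if events carried the names of their sources.

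## III. Excess Entropy of Short-Memory Pools

Pooling memoryless processes gives $\mathbf E_N=0$. In general each copy contributes some predictable information but also masks the others. When long gaps are rare enough, the two effects balance.

**Theorem 1.** *Suppose $p$ is eventually positive and $\sum_np(n)n^2\log n<\infty$. Then*
$$\lim_{N\to\infty}\mathbf E_N=\frac12\sum_{k\ge1}k\,c_k^2<\infty,\qquad c_k=\int_{-\pi}^{\pi}\cos (k\theta)\log S(\theta)\,\frac{d\theta}{2\pi}.$$

The limit is the excess entropy of the Gaussian process with spectrum $S$. So, asymptotically, all of the pool's predictable information is accounted for by second-order statistics.

## IV. Excess Entropy of Long-Memory Pools

Now let the tail be heavy. About $Nn^{1-\alpha}$ copies are in a gap of length comparable to $n$ at any moment. While this number is large, its fluctuations carry information across time $n$. Beyond $n\approx N^{1/(\alpha-1)}$ there are typically no such copies. Each octave in between turns out to carry the same amount.

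**Theorem 2.** *Suppose $p(n)\sim cn^{-1-\alpha}$ with $c>0$ and $1<\alpha\le2$. As $N\to\infty$, uniformly over $1\le L\le\infty$,*
$$\mathbf E_N(L)=\frac{(2-\alpha)^2}{8}\,\min\Big\{\log L,\ \frac{\log N}{\alpha-1}\Big\}+o(\log N).$$

Only the tail of $p$ is restricted. Refractory periods and other short-time structure do not affect the leading term.

**Corollary 1.** *If $p(n)\sim cn^{-1-\alpha}$ with $c>0$ and $\alpha>1$, then $\mathbf E_N/\log N$ converges. The limit is zero for $\alpha\ge2$. For $\alpha<2$ it equals*
$$\frac{(H-1/2)^2}{4(1-H)},$$
*where $H=(3-\alpha)/2$ is the Hurst exponent.*

The proofs replace the pool's causal states with a different tool. We reveal hidden variables one copy at a time, which reduces $\mathbf E_N$ to a sum of single-copy detection problems. We then show that the best detector is asymptotically linear. The reason is a symmetry: two copies in overlapping gaps can trade their futures without changing the pool.

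Several ingredients are borrowed. The sequential revealing is as in area theorems for codes [14]. Lemma 1 is the "blanket" argument from the analysis of shuffled data [15]. Trading futures is the basic move on contingency tables [16], and Lemma 3 uses Hoeffding's decomposition [17]. The calculation in Lemma 5 is related to the angle between the past and future of fractional Brownian motion [18].

## V. Nonunifilar and Fractal Examples

The parametrized Simple Nonunifilar Source of Ref. [1] has parameters $\mathsf p,\mathsf q\in(0,1)$. With $z=e^{i\theta}$,
$$\hat p=\frac{(1-\mathsf p)(1-\mathsf q)z^2}{(1-\mathsf pz)(1-\mathsf qz)}.$$
Equation (1) gives $S\propto|1-bz|^2/|1-\lambda z|^2$. Here $\lambda=\mathsf p+\mathsf q-1$, and $b\in(0,1)$ solves
$$\frac{(1-b)^2}{b}=\frac{(1-\mathsf p)^2}{\mathsf p}+\frac{(1-\mathsf q)^2}{\mathsf q}.$$
Thus $c_k=(\lambda^k-b^k)/k$, and Theorem 1 yields
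$$\lim_N\mathbf E_N=\frac12\log\frac{(1-\lambda b)^2}{(1-\lambda^2)(1-b^2)}.$$
At $\mathsf p=\mathsf q=1/2$ this is about $0.114$ bits.

The discrete-time fractal renewal process of Ref. [2] has $p(n+1)=n^{-\alpha}-(n+1)^{-\alpha}$ for $n\ge1$. Table I compares one copy with its pool.

| Tail exponent | One copy | Pool of $N$ copies |
|---|---|---|
| $\alpha>2$ | $\mathbf E_1<\infty$ | $\mathbf E_N\to\frac12\sum_k kc_k^2$ |
| $\alpha=2$ | $\mathbf E_1<\infty$ | $\mathbf E_N=o(\log N)$ |
| $1<\alpha<2$ | $\mathbf E_1<\infty$ | $\mathbf E_N\sim\frac{(2-\alpha)^2}{8(\alpha-1)}\log N$ |

**Table I.** Excess entropy when $p(n)\sim cn^{-1-\alpha}$.

## VI. Conclusions

For fractal renewal processes with finite mean, long-range dependence does have an informational signature. It lies in how excess entropy scales with population size. The ratio $\mathbf E_N/\log N$ is an order parameter in the sense sought in Ref. [1]. Its limit vanishes quadratically as $\alpha\uparrow2$, diverges as $\alpha\downarrow1$, and determines the Hurst exponent in between. It thereby registers both critical points discussed in Ref. [2].

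We have not determined whether $\mathbf E_N$ is bounded at $\alpha=2$, nor the size of the correction in Theorem 2. Interevent laws of bounded support and interacting sources also lie outside our results.

## Appendix A: Revealing Copies One at a Time

**Notation.** $C$ denotes a constant that may change from line to line. We use the $\chi^2$ divergence and the squared Hellinger distance $d_H^2(P,R)=\int(\sqrt{dP}-\sqrt{dR})^2\le\chi^2(P\|R)$. Both are jointly convex and decrease under data processing. Also, $d_H$ is a metric and $d_H^2$ is subadditive on products.

Give each copy a *mark* $\eta_i$, so that the pairs $(X^i,\eta_i)$ are i.i.d. Let $\pi$ be the law of a mark, $P$ the law of a copy, $P_x$ its law given mark $x$, and $\kappa_x=dP_x/dP$.

Let $W$ be a function of $Y$. For $0\le k<N$, call copies $1,\dots,k$ *revealed*, and set $M=N-k$ and $\mathcal G=\sigma(W,\eta_1,\dots,\eta_k)$. Conditioning on $\eta_N=x$ changes the law on $\mathcal G$ by the likelihood ratio
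$$\ell=\mathbb E[\kappa_x(X^N)\mid\mathcal G]=\mathbb E\Big[\frac1M\sum_{i>k}\kappa_x(X^i)\,\Big|\,\mathcal G\Big].\tag{A1}$$
Put $K_k(x)=\mathbb E[\ell\log\ell]$. The chain rule and exchangeability give, for $\boldsymbol\eta=(\eta_1,\dots,\eta_N)$,
$$I[\boldsymbol\eta;W]=\sum_{k=0}^{N-1}\int K_k(x)\,\pi(dx).\tag{A2}$$

For any likelihood ratio $\ell$, write $K=\mathbb E[\ell\log\ell]$, $\chi^2=\operatorname{Var}\ell$, and $d_H^2=\mathbb E(\sqrt\ell-1)^2$. For every $\lambda\ge e$,
$$K\le\log(1+\chi^2),\qquad K\le C(1+\log\sup\ell)\,d_H^2,\qquad K\le C\,(d_H^2+\chi^2/\lambda)\log\lambda.\tag{A3}$$
The first is Jensen's inequality. The others follow from $z\log z-z+1\le C(1+\log_+z)(\sqrt z-1)^2$, together with $z\log z\le z^2(\log\lambda)/\lambda$ for $z\ge\lambda$.

If $\kappa_x\le D$, then Taylor's theorem and Rosenthal's inequality applied to (A1) give
$$|K-\tfrac12\chi^2|\le C\,\mathbb E|\ell-1|^3\le C\big[(D/M)^{3/2}+(D/M)^2\big].\tag{A4}$$

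**Lemma 1.** *Take $N-1$ independent pairs (label, object). Suppose that, with probability $\delta$, each pair is generated with its object drawn from a law $R_0$ independently of its label. Add an independent unlabeled object with law $R$. Let $\mathbf P_R$ be the joint law of the list of labels and the multiset of all $N$ objects. Then*
$$\chi^2(\mathbf P_R\|\mathbf P_{R_0})\le\frac{\chi^2(R\|R_0)}{N\delta}.$$

*Proof.* Disclose which pairs were generated in the special way, say $n$ of them, and disclose the objects of the other labeled pairs. What remains is a multiset of $n+1$ objects. Its likelihood ratio is the average of $dR/dR_0$ over them, with variance $\chi^2(R\|R_0)/(n+1)$. For $n$ binomial $(N-1,\delta)$ we have $\mathbb E[1/(n+1)]\le1/(N\delta)$. ∎

## Appendix B: Short-Memory Pools

Assume the hypotheses of Theorem 1. Take the mark to be the age, so that $\pi(a)=w(a)/m$, and take $W=Y_+$. Write $\mathbf A$ for the list of all $N$ ages.

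Call a site $t\ge0$ *free* in a copy if that copy has events at $t\pm n_0$ and none between them, except possibly at $t$. This has a fixed positive probability. Given all other sites, $X_t$ at a free site is Bernoulli with parameter $r=p(n_0)^2/[p(n_0)^2+p(2n_0)]\in(0,1)$.

**Lemma 2.** *For all $N$, $k$, and $a$, we have $NK_k(a)\le G(a)$, where $\sum_a\pi(a)G(a)<\infty$.*

*Proof.* Fix two binary futures for copy $N$. Suppose first that they differ only within one residue class modulo $2n_0$. In the other copies, disclose everything except the values at free sites of that class. The undisclosed parts of the $Y_t$ are then independent binomials $(n_t,r)$. Shifting one of these by a unit costs at most $C/(n_t+1)$ in $d_H^2$, and $\mathbb E[1/(n_t+1)]\le C/N$.

Now treat the $2n_0$ classes in turn and use the triangle inequality. Any two futures differing at $j$ sites induce laws on $\mathcal G$ with $d_H^2\le Cj/N$.

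Next, two independent renewal paths with first events at $b$ and $b'$ share an event by expected time $\max(b,b')+C$. To see this, set $s_0=\max(b,b')$. Alternating between the paths, let $s_{j+1}$ be the first event at or after $s_j+n_0$. The conditional means of the increments are bounded, since the mean overshoot of any level is at most $\mathbb E\tau^2/m$ [19]. At each step after the first, the path being extended hits $s_j$ with conditional probability at least $\inf_{n\ge n_0}U(n)>0$. Wald's argument gives the claim.

Make the paths agree after their common event. By convexity,
$$\mathbb E(\sqrt\ell-1)^2\le C\,(1+\mathbb E[B\mid A=a])/N.$$
Since $\ell\le1/\pi(a)$, (A3) allows
$$G(a)=C\,(1-\log\pi(a))\,(1+\mathbb E[B\mid A=a]).$$
Finally,
$$\sum_a\pi(a)G(a)\le C\sum_nn^2p(n)\,(1-\log p(n)).$$
This is finite, as one sees by separating the terms with $p(n)\le n^{-4}$ from the rest. ∎

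Let $\mathcal L$ be the closed span in $L^2(P)$ of $X_t-1/m$, $t\ge0$. Define the operator $T$ on $\mathcal L$ by $\langle\Lambda,T\Lambda\rangle=\|\mathbb E[\Lambda\mid A]\|^2$. Let $e_a\in\mathcal L$ represent the functional $\Lambda\mapsto\mathbb E[\Lambda\mid A=a]$. Then $0\le T\le1$ and $T=\sum_a\pi(a)\,e_a\otimes e_a$.

**Lemma 3.** *If $k/N\to u\in(0,1)$, then $\limsup NK_k(a)\le\frac12\langle e_a,(1-uT)^{-1}e_a\rangle$.*

*Proof.* By (A4) it suffices to bound $N\operatorname{Var}\ell$. Let $\phi=(\ell-1)/\|\ell-1\|$, which is symmetric within the revealed and within the unrevealed copies.

Starting from any subsequence, pass to a further one along which $\sqrt N\,\mathbb E[\phi\mid X^N]$ and $\sqrt N\,\mathbb E[\phi\mid X^1]$ converge weakly in $L^2(P)$, to $g$ and $g'$. Projections onto different copies are orthogonal, so
$$(1-u)\|g\|^2+u\|g'\|^2\le1.$$
Also $\sqrt N\|\ell-1\|\to\mathbb E[g\mid A=a]$.

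By symmetry and Bessel's inequality, $\phi$ has inner product $O(N^{-j/2})$ with any fixed product of bounded mean-zero functions of $j$ distinct copies. This has the following consequence. Suppose two bounded product densities $\prod f_i$ and $\prod f_i'$, on a fixed number of copies, induce the same law on $\mathcal G$. Expanding both around $1$ gives
$$\sum_i\mathbb E[g_i\,(f_i-f_i')]=0,\tag{B1}$$
where $g_i$ is $g'$ for a revealed copy and $g$ otherwise.

Let $f_t^0$ and $f_t^1$ be the densities of a copy conditioned on $t$ being free, with $X_t=0$ and $X_t=1$. Put $D_t=f_t^1-f_t^0$ and $\beta_t=\mathbb E[gD_t]$. The $D_t$ are uniformly bounded, and they are orthogonal when $|s-t|>n_0$. Hence $\sum\beta_t^2<\infty$. Finite variance makes $S$ bounded, so $\Lambda=\sum_t\beta_t(X_t-1/m)$ converges in $\mathcal L$.

Take words $v,v'$ on $[0,L)$. Take any positive-probability event $O$, determined outside $[0,L)$, on which both words have conditional probability bounded below. Let $f$ and $f'$ be the densities obtained by conditioning the outside on $O$ and inserting $v$ and $v'$, respectively.

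For each $t$ with $v_t\ne v_t'$, use one further unrevealed copy. Give it density $f_t^{v_t'}$ alongside $f$, and density $f_t^{v_t}$ alongside $f'$. The two arrangements produce the same law for the pool and the ages. So (B1) gives
$$\mathbb E[g(f-f')]=\mathbb E[g'(f-f')]=\sum_t\beta_t(v_t-v_t')=\mathbb E[\Lambda(f-f')].$$

Thus $g-\Lambda$ and $g'-\Lambda$ are measurable with respect to the sites outside $[0,L)$, for every $L$. Given the past, the future comes from the age chain, which is irreducible, aperiodic, and positive recurrent, and so has trivial tail. Both differences are therefore functions of the past.

But $g-\Lambda$ is also a function of the future, and any two ages can be followed by the same futures. It is therefore constant, and so $g=\Lambda$. Moreover $\|g'\|^2\ge\|\Lambda\|^2-\langle\Lambda,T\Lambda\rangle$. Hence $\langle\Lambda,(1-uT)\Lambda\rangle\le1$, and Cauchy–Schwarz bounds $\langle e_a,\Lambda\rangle^2$ as required. ∎

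*Proof of Theorem 1.* Lemma 2 shows that $I[\mathbf A;Y_+]$ is bounded in $N$, and hence so is $\mathbf E_N$. Lemmas 2 and 3, (A2), and the reverse Fatou lemma give
$$\limsup_NI[\mathbf A;Y_+]\le\frac12\int_0^1\operatorname{tr}\,T(1-uT)^{-1}du=-\tfrac12\operatorname{tr}\log(1-T).$$

Apply the central limit theorem jointly to $Y_{0:L}$ and $\mathbb E[Y_{0:L}\mid\mathbf A]$. Lower semicontinuity of mutual information gives
$$\liminf_NI[\mathbf A;Y_{0:L}]\ge-\tfrac12\operatorname{tr}\log(1-T_L),$$
where $T_L$ is the compression of $T$ to the first $L$ coordinates. These lower bounds increase to $-\frac12\operatorname{tr}\log(1-T)$, which is therefore finite.

By the chain rule and reflection,
$$0\le\mathbf E_N-\mathbf E_N(L)\le2I[Y_-;Y_{L:\infty}\mid Y_{0:L}]\le2\big(I[\mathbf A;Y_+]-I[\mathbf A;Y_{0:L}]\big).$$
So $\lim_L\limsup_N[\mathbf E_N-\mathbf E_N(L)]=0$.

Let $\Sigma_L$ be the covariance matrix of $X_{0:L}$. Free sites show that differences of possible words generate $\mathbb Z^L$. It follows that
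$$H[Y_{0:L}]-\tfrac L2\log(2\pi eN)\to\tfrac12\log\det\Sigma_L.$$
Here the lattice local limit theorem and Fatou's lemma give the lower bound. The Gaussian maximum-entropy bound, after adding noise uniform on a unit cube, gives the upper bound.

Put $\Delta_L=\log\det\Sigma_L-Lc_0$. We have shown that $\mathbf E_N(L)\to\Delta_L-\Delta_{2L}/2$, so this quantity is bounded in $L$. Szegő's theorem gives $\Delta_L=o(L)$, and telescoping over $L,2L,4L,\dots$ shows that $\Delta_L$ is bounded. The strong Szegő theorem states that $\Delta_L\to\sum_{k\ge1}kc_k^2$, finite or not, whenever $\log S$ is integrable [8]. That holds here, since $S$ is continuous and positive. The result follows. ∎

## Appendix C: Long-Memory Pools

Assume the hypotheses of Theorem 2 and put $\gamma=\alpha-1$.

### 1. Marks

Fix $0<\varepsilon\le1/4$. Let $\nu(x)=(1-\varepsilon)cx^\alpha/\Gamma(1+\alpha)$ on $(0,x_0]$, and define
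$$r(a,b)=p(a+b)-\mathbf 1\{a>n_0,\ b\ge n_0\}\int_0^{x_0}e^{-x(a+b)}\nu(x)\,dx.$$
The integral is at most $(1-\varepsilon)c(a+b)^{-1-\alpha}$ and is asymptotic to it. So, for small enough $x_0=x_0(\varepsilon)\le 1$,
$$r\ge\tfrac\varepsilon2\,p\ \text{ everywhere},\qquad r\sim\varepsilon p\ \text{ as }a+b\to\infty\text{ with }a>n_0,\ b\ge n_0.\tag{C1}$$

Mark the crossing gap according to this decomposition of $p$. The outcome $(A,B,\eta)=(a,b,*)$ has probability $r(a,b)/m$. A numerical mark $x\in(0,x_0]$ has joint density $e^{-x(a+b)}\nu(x)/m$ on $a>n_0$, $b\ge n_0$. We take $x_0$ small enough that $\Pr(\eta=*)\ge1/2$.

Given $\eta=x$, the variables $A-1$ and $B$ are independent, each with law
$$G_x(b)=(1-e^{-x})e^{-x(b-n_0)},\qquad b\ge n_0.$$
The construction respects reflection. Define
$$Q_x=\frac{cNx^\gamma}{m\,\Gamma(1+\alpha)}.$$
Direct calculation gives
$$\kappa_x\le Cx^{-\gamma},\qquad \frac{N\pi(x)}{Q_x}\sim\frac{1-\varepsilon}{x}\quad(x\to0).\tag{C2}$$

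The chain rule and reflection give
$$\mathbf E_N(L)=2I[\boldsymbol\eta;Y_{0:L}]-I[\boldsymbol\eta;Y_{-L:L}]+I[Y_{-L:0};Y_{0:L}\mid\boldsymbol\eta].\tag{C3}$$
Past and future are independent given $(\boldsymbol\eta,\mathbf A)$. The last term is therefore at most $I[\mathbf A;Y_+\mid\boldsymbol\eta]$.

### 2. The Remainder

**Lemma 4.** *$I[\mathbf A;Y_+\mid\boldsymbol\eta]\le C\varepsilon\log(1/\varepsilon)\log N+C_\varepsilon$, with $C$ independent of $\varepsilon$ and $N$.*

*Proof.* In this proof only constants written $C_\varepsilon$ depend on $\varepsilon$. Let $\pi_*(a)=\Pr(A=a,\eta=*)$. Let $R_a$ be the law of $B$ given $(A,\eta)=(a,*)$, and $R_*$ its law given $\eta=*$.

By (C1), there is an $n_1(\varepsilon)\ge\max(2n_0,1/x_0)$ such that, for $a\ge n_1$,
$$\pi_*(a)\le C\varepsilon a^{-\alpha},\qquad R_a(b)\asymp a^\alpha(a+b)^{-1-\alpha}\quad(b\ge n_0).$$
For all $a$ and $b$,
$$\frac{R_a(b)}{R_*(b)}\le\frac{C\,p(a+b)}{\varepsilon^2\,w(a)\,w(b+1)}\le C\varepsilon^{-2}a^\gamma.\tag{C4}$$

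Let $\mathbf P_R$ be the joint law of $Y_+$ and the marks and ages of the first $N-1$ copies, when the last copy's residual has law $R$. Since $Y_+$ is generated from the multiset of residuals, Lemma 1 applies. Put $D(R)=d_H^2(\mathbf P_R,\mathbf P_{G_{x_0}})$.

For $y\le x_0$, a copy has its mark in $[y/2,y]$ with probability at least $y^\gamma/C$. Its residual law then dominates $G_y/2$. Lemma 1 gives
$$d_H^2(\mathbf P_R,\mathbf P_{G_y})\le\frac{C\chi^2(R\|G_y)}{Ny^\gamma}.$$
Also $\chi^2(G_x\|G_y)\le C$ for $2y/3\le x\le y$. Join $y$ to $x_0$ by steps of ratio $3/2$, the last possibly smaller. The triangle inequality produces a geometric sum, and so
$$D(R)\le\frac{C\,(1+\chi^2(R\|G_y))}{Ny^\gamma}.\tag{C5}$$

We can also apply Lemma 1 using the copies labeled $(n_0,*)$. This gives $D(R)\le C_\varepsilon/N$ when $R$ is supported on $b<n_0$, and when $R=R_a$ with $a<n_1$. Indeed these laws, and $G_{x_0}$, are at most $C_\varepsilon R_{n_0}$.

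For $a\ge n_1$, split $R_a$ over $b<n_0$, the block $[n_0,a)$ with index $j=0$, and the blocks $[2^{j-1}a,2^ja)$ for $j\ge1$. Block $j$ has weight at most $C2^{-j\alpha}$. Its normalized law is at most $CG_y$ with $y=1/(2^ja)$. By (C5) and convexity,
$$D(R_a)\le(Ca^\gamma+C_\varepsilon)/N\qquad\text{for all }a.$$
Average this over $a$, using $D\le2$ when $a>N^{1/\gamma}$. We get
$$D(R_*)\le(C\varepsilon\log N+C_\varepsilon)/N.$$

Now reveal the ages one at a time, given all the marks. An age with a numerical mark says nothing about the future. Hence
$$I[\mathbf A;Y_+\mid\boldsymbol\eta]=\sum_k\sum_a\pi_*(a)K'_k(a),$$
where $K_k'(a)$ is the relative entropy between $\mathbf P_{R_a}$ and $\mathbf P_{R_*}$ when only the first $k$ ages are retained.

For this pair of laws, $d_H^2\le2D(R_a)+2D(R_*)$. Lemma 1, applied to the last $M$ copies, and (C4) give $\chi^2\le C\varepsilon^{-2}a^\gamma/M$. Take $\lambda=eN/(\varepsilon^2M)$ in (A3) and sum over $k$:
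$$\sum_kK_k'(a)\le C\log(1/\varepsilon)\,(a^\gamma+\varepsilon\log N+C_\varepsilon).$$
Use this for $a\le N^{1/\gamma}$. For larger $a$, use $K'_k(a)\le\log(C\varepsilon^{-2}a^\gamma)$, from (C4). Summing against $\pi_*(a)$ proves the lemma. ∎

### 3. A Scale-Invariant Variational Problem

Let $\varrho(s,t)=\Gamma(1+\alpha)(t-s)^{-1-\alpha}$ and
$$\|v\|^2=\iint_{s<t}(v(t)-v(s))^2\varrho(s,t)\,ds\,dt.$$
Let $\bar v(y)$ be the mean of $v(t)-v(s)$ when $t$ and $-s$ are independent exponentials of rate $y$. Put
$$\|\bar v\|^2=\int_0^\infty\bar v(y)^2y^{\alpha-2}\,dy.$$
Since $\varrho=\int_0^\infty y^\alpha e^{-y(t-s)}dy$, Jensen's inequality gives $\|\bar v\|\le\|v\|$.

For $0\le u<1$, define
$$q_2(u)=\sup_{0<\|v\|<\infty}\frac{\bar v(1)^2}{\|v\|^2-u\|\bar v\|^2}.$$
Define $q_1(u)$ in the same way, restricting to $v$ constant on the negative axis. An empty supremum is zero.

**Lemma 5.** *If $\alpha=2$, then $q_1=q_2=0$. If $\alpha<2$, the suprema may be restricted to $C_c^\infty(0,\infty)$ for $q_1$ and to $C_c^\infty(\mathbb R\setminus\{0\})$ for $q_2$. In both cases the $q_j$ are bounded, and*
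$$\frac12\int_0^1(2q_1-q_2)\,du=\frac{(2-\alpha)^2}{8}.$$

*Proof.* For $\alpha=2$, every function of finite norm is constant [20].

Let $\alpha<2$, and first suppose $v'\in C_c^\infty(\mathbb R\setminus\{0\})$. Then $\bar v(y)=\int v'(t)e^{-y|t|}dt$, and
$$\|v\|^2=\Gamma(\gamma)\iint\frac{v'(s)v'(t)}{|t-s|^\gamma}\,ds\,dt,\qquad\|\bar v\|^2=\Gamma(\gamma)\iint\frac{v'(s)v'(t)}{(|s|+|t|)^\gamma}\,ds\,dt.$$
Write $v'(\pm e^r)=e^{(\gamma/2-1)r}h_\pm(r)$. The kernels become $|2\sinh(r/2)|^{-\gamma}$ and $(2\cosh(r/2))^{-\gamma}$. Their Fourier transforms are beta integrals. Multiplied by $\Gamma(\gamma)$, they equal $\Sigma/\rho_1$ and $\Sigma$, respectively, where
$$\Sigma(\omega)=|\Gamma(\gamma/2+i\omega)|^2,\qquad\rho_1(\omega)=\frac{\cos(\pi\gamma/2)}{\cosh\pi\omega}.$$
With $\hat h(\omega)=\int h(r)e^{-i\omega r}dr$, we obtain
$$\|v\|^2=\int\Sigma\Big[\frac{|\hat h_+|^2+|\hat h_-|^2}{\rho_1}+2\operatorname{Re}\hat h_+\overline{\hat h_-}\Big]\frac{d\omega}{2\pi},$$
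$$\|\bar v\|^2=\int\Sigma\,|\hat h_++\hat h_-|^2\frac{d\omega}{2\pi},\qquad\bar v(1)=\int(\hat h_++\hat h_-)\,\Gamma(\gamma/2+i\omega)\frac{d\omega}{2\pi}.$$

For $q_1$ we have $h_-=0$. For $q_2$ it is optimal to take $h_-=h_+$. Cauchy–Schwarz gives the suprema over this class of $v$:
$$q_j(u)=\int\frac{\rho_j}{1-u\rho_j}\frac{d\omega}{2\pi},\qquad\rho_2=\frac{2\rho_1}{1+\rho_1}.\tag{C6}$$

To pass to all $v$, we use two standard facts about this fractional Sobolev norm [21]. Functions of finite norm satisfy $|v(t)-v(s)|\le C\|v\||t-s|^{\gamma/2}$, and $C_c^\infty(\mathbb R)$ is dense modulo constants. In particular, $\bar v(1)$ is continuous in the norm.

For $v\in C_c^\infty(\mathbb R)$, subtract $v(0)$ and cut off at distances $\delta$ and $1/\delta$ from the origin. The squared error is $O(\delta^{3-\alpha}+\delta^\gamma)$. So $C_c^\infty(\mathbb R\setminus\{0\})$ is dense too. Because $\sup\rho_1<1$, the two half-line parts of an approximating sequence converge separately. This gives the corresponding density statement for $q_1$, and (C6) holds as stated.

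Finally, (C6) yields
$$\frac12\int_0^1(2q_1-q_2)\,du=-\frac1{4\pi}\int\log(1-\rho_1^2)\,d\omega.$$
For $0\le\vartheta<\pi/2$, the function $-\int\log(1-\sin^2\vartheta/\cosh^2z)\,dz$ vanishes at $\vartheta=0$ and has derivative
$$\int\frac{2\sin2\vartheta}{\cosh2z+\cos2\vartheta}\,dz=4\vartheta.$$
It therefore equals $2\vartheta^2$. Set $\vartheta=\pi(2-\alpha)/2$. ∎

### 4. Detection at One Scale

From here on $\varepsilon$ is fixed, and constants may depend on it. Let $W_1=Y_{0:L}$ and $W_2=Y_{-L:L}$.

**Lemma 6.** *Suppose $x\to0$, $Q=Q_x\to\infty$, $xL\to\infty$, and $k/N\to u\in(0,1)$. Put $u'=(1-\varepsilon)u$. For $W=W_j$, we have $QK_k(x)\to\frac12q_j(u')$.*

*Proof.* By (A4) and (C2), it suffices to show that $Q\operatorname{Var}\ell\to q_j(u')$.

*Gap statistics.* Multiply times by $x$, and write numerical marks as $xy$. Sort the gaps of all copies into four classes. Their intensities, divided by $Q$, converge uniformly on compact sets avoiding $s=t$, $s=0$, $t=0$, and $y=0$:

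| Class of gap | Limiting density |
|---|---|
| noncrossing | $\varrho(s,t)$ |
| crossing, unrevealed copy | $(1-u)\varrho(s,t)$ |
| crossing, revealed mark $*$ | $u\varepsilon\varrho(s,t)$ |
| crossing, revealed numerical mark | $u'y^\alpha e^{-y(t-s)}$ |

Let $\Omega$ be the disjoint union of these four measure spaces. For a continuous $\psi$ on $\Omega$ with compact support avoiding those boundaries, let $Z_\psi$ be $Q^{-1/2}$ times the centered sum of $\psi$ over all gaps.

Each copy contributes a bounded amount. It has a gap in the support with probability $O(x^\gamma)$. By the renewal property, it has two with probability $O(x^{2\gamma})$. Hence
$$\mathbb EZ_\psi^2\to\|\psi\|_\Omega^2,\qquad\mathbb EZ_\psi^4=O(1).\tag{C7}$$

*Upper bound.* Let $\phi=(\ell-1)/\|\ell-1\|$. Starting from any subsequence, a diagonal argument and (C7) give a further one, and a $g\in L^2(\Omega)$ with $\|g\|_\Omega\le1$, such that
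$$\mathbb E[\phi Z_\psi]\to\langle g,\psi\rangle_\Omega\quad\text{for all }\psi.$$
We identify the form of $g$.

Suppose one copy has a gap $(s,t)$ and another has a gap $(s',t')$, where $s'\ge0$ and $s,s'<t,t'$. Exchange their paths from $t$ and $t'$ onward, leaving the marks in place. The gaps become $(s,t')$ and $(s',t)$, and the pool is unchanged. By the renewal property, the probability changes only through the intensities of these gaps.

To use this, take compactly supported test functions $f,f'$ of the left endpoint and $h,h'$ of the right endpoint. Support $f',h,h'$ in $(0,\infty)$, with both $f$ and $f'$ supported to the left of both $h$ and $h'$. The function $f$ belongs to any one class, and in the fourth class it may also depend on $y$.

Let $V(f,h)$ be $Q^{-1}$ times the sum, over gaps of that class, of $fh$ divided by the exact normalized intensity. Define $V(f',h)$ likewise for noncrossing gaps. The exchange gives the exact identity
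$$\mathbb E\big[\phi\,\{V(f,h)V(f',h')-V(f,h')V(f',h)\}\big]=0.\tag{C8}$$
Terms from a single copy cause no trouble. Distinct gaps of one copy cannot overlap, and a gap paired with itself contributes equally to both products.

Each $V$ is a Riemann sum plus $Q^{-1/2}$ times a gap statistic. Multiply (C8) by $\sqrt Q$. The constant terms vanish because $\mathbb E\phi=0$, and the quadratic terms are $O(Q^{-1/2})$ by (C7). The linear terms give, almost everywhere,
$$g(s,t)-g(s,t')=g(s',t)-g(s',t').$$
On the left, $g$ is evaluated in any class, with the same $y$ in both terms. On the right it is evaluated in the noncrossing class.

Thus there is a function $v_+$ on $(0,\infty)$ such that, in every class, $g-v_+(t)$ does not depend on $t$ in the region $t>0$. By reflection, there is a $v_-$ on $(-\infty,0)$ such that $g+v_-(s)$ does not depend on $s$ in the region $s<0$.

On positive noncrossing gaps, write $g=v_+(t)-\tilde v(s)$. Both functions are locally square integrable. Translation is continuous in $L^2$, while $\varrho$ is not integrable at $s=t$. So $g\in L^2(\Omega)$ forces $\tilde v=v_+$. The negative axis is similar.

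Join $v_+$ and $v_-$ into one function $v$. Choose their relative constant so that $g=v(t)-v(s)$ in the second class as well. Then $\|v\|<\infty$. In the third class, $g-v(t)+v(s)$ is a square-integrable constant. That class has infinite measure, so the constant is zero. In the fourth class the same difference is a function of $y$. Minimizing over that function gives
$$\|v\|^2-u'\|\bar v\|^2\le\|g\|_\Omega^2\le1.\tag{C9}$$

Suppose $j=1$, and let $\psi$ be supported on negative noncrossing gaps. Given all futures, marks, and crossing gaps, each copy's contribution has conditional mean $O(x^\gamma)$. The conditional expectation of $Z_\psi$ therefore has variance $O(Nx^{2\gamma}/Q)\to0$. So $g$ vanishes on these gaps, and $v$ is constant on the negative axis.

By (A1), $\sqrt Q\,\|\ell-1\|$ is the inner product of $\phi$ with the gap statistic of $Q\kappa_x/M$. This function lives on the second class and converges locally uniformly to $e^{-(t-s)}/[(1-u)\varrho]$. Restricting it to a compact set changes the statistic in mean square by at most $C$ times the $P_x$-probability of the complement, by (C2). That probability can be made arbitrarily small. Hence
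$$\sqrt Q\,\|\ell-1\|\to\iint_{s<0<t}e^{-(t-s)}(v(t)-v(s))\,ds\,dt=\bar v(1).$$
With (C9), this proves $\limsup Q\operatorname{Var}\ell\le q_j(u')$.

*Lower bound.* We may assume $\alpha<2$. Take $v$ in the smooth class given by Lemma 5. In the original time units, set
$$\Lambda(X)=\sum_t\big[v(x(t+1))-v(xt)\big](1-mX_t),$$
$$\Phi=\sum_{i\le N}\Lambda(X^i)-\sum_{i\le k}\mathbb E[\Lambda(X^i)\mid\eta_i].$$
Since $xL\to\infty$, the statistic $\Phi$ is eventually $\mathcal G$-measurable. It has mean zero, and $\mathbb E[\Phi\ell]=\mathbb E[\Lambda\mid\eta=x]$.

Given the crossing gap $(s,t)$, the limit $U(n)\to1/m$ shows that $\Lambda$ has mean $v(xt)-v(xs)+o(1)$, uniformly in the gap. Therefore $\mathbb E[\Lambda\mid\eta=xy]\to\bar v(y)$ for each $y>0$.

Let $\hat v(\theta)=\sum_tv(xt)e^{it\theta}$. Parseval's identity gives
$$\operatorname{Var}\Lambda=\int|\hat v|^2\,m^2|1-e^{i\theta}|^2S\,\frac{d\theta}{2\pi},$$
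$$\frac1m\sum_{s<t}p(t-s)\,(v(xt)-v(xs))^2=\int|\hat v|^2\,\frac2m\operatorname{Re}(1-\hat p)\,\frac{d\theta}{2\pi}.$$
Both weights are bounded. Their ratio tends to $1$ as $\theta\to0$, because $|1-\hat p|\sim m|\theta|$ and $\operatorname{Re}(1-\hat p)\asymp|\theta|^\alpha$. Away from zero, $\hat v$ is smaller than any power of $x$. So the two expressions are asymptotically equal.

The second, multiplied by $N/Q$, is a Riemann sum converging to $\|v\|^2$. Also
$$\operatorname{Var}\Phi=N\operatorname{Var}\Lambda-k\,\mathbb E\big[\mathbb E[\Lambda\mid\eta]^2\big].$$
Fatou's lemma and (C2) now give
$$\limsup\operatorname{Var}\Phi/Q\le\|v\|^2-u'\|\bar v\|^2.$$
By Cauchy–Schwarz, $\operatorname{Var}\ell\ge\mathbb E[\Phi\ell]^2/\operatorname{Var}\Phi$. Taking the supremum over $v$ completes the proof. ∎

### 5. Summing over Scales

*Proof of Theorem 2.* By (C1), each copy can be generated, with probability $\varepsilon/2$, by giving it the mark $*$ and drawing its path from $P$. Lemma 1, (A3), and (C2) then give, for every $k$,
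$$K_k(*)\le C/N,\qquad K_k(x)\le\log(1+C/Q_x).\tag{C10}$$

Put $J(x)=(Q_x/N)\sum_kK_k(x)$, which is bounded by (C10). Equation (A2) becomes
$$I[\boldsymbol\eta;W_j]=O(1)+\int_0^{x_0}\frac{N\pi(x)}{Q_x}\,J(x)\,dx.$$

Let $x_1=\min\{x_0,\max(1/L,N^{-1/\gamma})\}$. We claim that marks below $x_1$ contribute $O(1)$.

If $L\ge N^{1/\gamma}$, then by (C10) their contribution is at most $C\int_0^C\log(1+C/Q)\,dQ$, which is finite.

Otherwise $x_1\le1/L$. For $x\le x_1$, the geometric laws of age and residual show that $P_x\le e^2P_{x_1}$ on the window $[-L,L)$. Applying Lemma 1 to the windowed paths gives $K_k(x)\le C/Q_{x_1}$. Since $N\pi((0,x_1])\le CQ_{x_1}$, the claim follows.

Lemma 6 and bounded convergence show that
$$J(x)\to\frac12\int_0^1q_j((1-\varepsilon)u)\,du$$
along every sequence with $x\to0$ and $x/x_1\to\infty$. So $J$ is within any prescribed distance of this value on $[C'x_1,1/C']$, for a suitable constant $C'$ independent of $N$ and $L$. Using (C2), we obtain, uniformly in $L$,
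$$I[\boldsymbol\eta;W_j]=\frac12\Big(\int_0^{1-\varepsilon}q_j(u)\,du\Big)\min\Big\{\log L,\frac{\log N}{\gamma}\Big\}+o(\log N).$$

Insert this in (C3) and bound the last term there by Lemma 4. Divide by $\log N$, let $N\to\infty$, and then let $\varepsilon\to0$. Lemma 5 supplies the coefficient $(2-\alpha)^2/8$. ∎

Corollary 1 follows from Theorem 2 with $L=\infty$ when $\alpha\le2$, and from Theorem 1 when $\alpha>2$.
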